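# Multivariate Robust Outlier Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider outlier arm identification with rewards in $\mathbb R^d$. An arm is an outlier if some projection of its mean exceeds the median of the projected means by more than $k$ median absolute deviations. This is the Stahel–Donoho rule, whose scalar case was studied by Zhu, Katariya and Nowak (2020). We show that the cost of learning the rule is governed by a geometric quantity: the length, or one-dimensional Hausdorff content, of the set of directions in which some arm is borderline. We give an algorithm that is $\delta$-PAC on all instances. For regularly spread means, we prove upper bounds and instance-wise lower bounds in terms of this length. For Gaussian populations with planted borderline arms, the bounds match in all parameters up to logarithmic factors. The usual inverse-square law fails in every dimension $d\ge2$: clearing one normal arm with gap $\epsilon$ costs $\tilde\Theta((d+\log(1/\delta))\epsilon^{-5/2})$ pulls, and the exponent rises to $3$ when there are many such arms.

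## 1 Introduction

A pure exploration bandit algorithm samples a collection of items adaptively until it can answer a question about their means. In the standard problems, an arm at distance $\epsilon$ from the decision boundary costs about $\epsilon^{-2}$ pulls. Outlier detection adds a difficulty, because the boundary depends on all the arms and must also be learned. Zhuang et al. (2017) introduced this double exploration problem. Zhu et al. (2020) made it robust by building the threshold from the median and the median absolute deviation (MAD).

Both works treat scalar rewards, whereas drugs, patients and accounts are described by many measurements. The real data in Zhu et al. have 13 features and are first projected on a principal component. A fixed projection misses every arm that is unusual only in other directions. The classical remedy, due to Stahel (1981) and Donoho (1982), applies the median–MAD rule to *every* projection. The resulting outlier set is affine invariant.

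In this paper, we ask what double exploration costs for this rule. The unknown threshold is now a convex set. One direction suffices to show that an arm is an outlier, but to show that it is normal we must exclude all directions. A pull helps with many directions at once, so the answer depends on how far this work can be shared.

### 1.1 Contributions and Paper Organization

Section 2 defines the problem and a complexity measure $\Gamma$ based on the length of the set of critical directions. Section 3 presents our algorithm. Section 4 shows that it is always correct, and that on regular instances it spends $\tilde O((d+\log(1/\delta))\Gamma)$ pulls on the threshold. Section 5 gives a lower bound for every regular instance, and determines the complexity of Gaussian instances, including its linear dependence on $d$. Section 6 adds a verification step which, for fixed $k$, attains the optimal coefficient of $\log(1/\delta)$ on every regular instance, up to logarithmic factors. Section 7 lists what remains open. Proofs are in the Appendix.

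### 1.2 Related Work

Scalar outlier arms were also studied by Zhang et al. (2020) and Ban and He (2020). Katz-Samuels and Scott (2018) classify vector-valued arms against a *known* polyhedron. Baharav and Lai (2022) use bandit methods to accelerate depth computations on exactly observed points. We know of no earlier sample complexity bounds for the Stahel–Donoho rule with noisy arms.

Estimating one quantile of a population of noisy scalar means is well studied. Broadie et al. (2011) and Wang et al. (2022) obtain the rate $\epsilon^{-5/2}$ with single-level estimators. Under a bounded density, the adaptive multilevel method of Giles and Haji-Ali (2019) reduces the cost to $\tilde O(\epsilon^{-2})$. Our exponent $5/2$ has a different, geometric origin, and no estimator removes it. Our algorithm combines their multilevel idea with sampling near a hyperplane, as in margin-based active learning (Balcan et al., 2007).

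Our first lower bound combines change of measure (Kaufmann et al., 2016) with Frostman's lemma, proved by duality as in Howroyd (1995), and the overlap argument of Córdoba (1977) for the Kakeya problem. The second uses hidden parallel slabs (Diakonikolas et al., 2017; Bruna et al., 2021), perturbations invisible to coarse sampling (Wang et al., 2022), and inclusion–exclusion under bounded independence (Even et al., 1992).

## 2 Problem Setting and Notations

There are $n=2m-1$ arms with means $y_1,\dots,y_n\in\mathbb R^d$. A pull of arm $i$ returns $y_i+\xi$, where the noise is independent across pulls and $\mathbb Ee^{\langle w,\xi\rangle}\le e^{\|w\|^2/2}$ for all $w$. The lower bounds take $\xi\sim\mathcal N(0,I_d)$.

For $u$ in the unit sphere $\mathbb S$ and a parameter $k\ge1$, let
$$M(u)=\operatorname{median}_i\langle u,y_i\rangle,\qquad D(u)=\operatorname{median}_i|\langle u,y_i\rangle-M(u)|,\qquad \theta(u)=M(u)+kD(u).$$
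We call $M(u)$ and $M(u)\pm D(u)$ the *anchors* of $u$. Define
$$g_i(u)=\frac{\theta(u)-\langle u,y_i\rangle}{k},\qquad \gamma_i=\min_{u\in\mathbb S}g_i(u),\qquad \Delta_i=\min\{1,|\gamma_i|\},\qquad\Delta=\min_i\Delta_i .$$
Arm $i$ is an *outlier* if $\gamma_i<0$ and *normal* otherwise. An algorithm is $\delta$-PAC if, on every instance, it returns a wrong outlier set with probability at most $\delta$, and it stops almost surely whenever $\Delta>0$. Throughout, $\delta\le0.1$ and $\Lambda=d+\log(1/\delta)$.

**Definition 1.** The *length of $V\subseteq\mathbb S$ at scale $s$*, written $\operatorname{len}_s(V)$, is the infimum of the sum of the radii over covers of $V$ by Euclidean balls of radius at least $s$. The *critical directions* are
$$\mathcal C_s=\{u: g_i(u)\le s\text{ for some }i\text{ with }\gamma_i\ge-s\}.$$
The set $\mathcal C_s^+$ is defined likewise using normal arms only. Put
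$$H=\sum_{i=1}^n\frac1{(k\Delta_i)^2},\qquad \Gamma=1+\sup_{0<s\le1}\frac{\operatorname{len}_s(\mathcal C_s)}{s^3},\qquad \Gamma^+=1+\sup_{0<s\le1}\frac{\operatorname{len}_s(\mathcal C^+_s)}{s^3}.$$

Let $P$ be the empirical distribution of the means. Write $S(u,a,r)=\{y:|\langle u,y\rangle-a|\le r\}$ and $\operatorname{ang}(u,v)=\min\{\|u-v\|,\|u+v\|\}$.

**Definition 2.** Let $B\ge1$ be an integer and $r_*=\min\{\Delta,1/B\}/600$. An instance with $\Delta>0$ is *$B$-regular* if there is a point $y_\circ$ such that, for all $u,v\in\mathbb S$ and $r\in[r_*,1]$:

- **(R1)** $P(S(u,a,r)\cap S(v,b,r))\le Br^2/(r+\operatorname{ang}(u,v))$ for all $a,b$.
- **(R2)** $P(a<\langle u,y\rangle<a+r)\ge r/B$ for each anchor $a$ of $u$.
- **(R3)** $P(|\langle u,y-y_\circ\rangle|>B)\le r_*/(8B)$.
- **(R4)** At least $n/B$ arms have $\gamma_i\ge1/B$.

Thus, at the resolution of the smallest gap, planar projections have bounded density, the density at the anchors is positive, and the tails are light. No smoothness is required. Taking $u=v$ in (R1) gives $P(S(u,a,r))\le Br$ for all $r\ge r_*$.

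The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polynomial in $B$ and $\log(nd/\Delta)$. The letters $c,C$ denote positive universal constants.

## 3 Algorithms

The algorithm works in stages $h=0,1,\dots$ with accuracy $s=2^{-h}$, and keeps a shrinking set $V$ of active directions. It takes $B$ as a tuning parameter, which affects only its cost.

### 3.1 Construction of Confidence Intervals (CIs)

In stage $h$, set $\eta=s/(8B(h+1))$ and $\delta_h=\delta/(20(h+1)^4)$. For $0\le j\le h$, set
$$r_j=2^{-j},\qquad t_j=\lceil2r_j^{-2}\log(2/\eta)\rceil,\qquad \beta_j=\frac{s}{40B^{3/2}(h+1)\sqrt{r_j}}.$$
Let $N_j$ be the least positive integer $N$ with $N\beta_j^2\ge4(d+1)\log(9N(h+1))+4\log(8/\delta_h)$.

**Zones.** If $h\ge1$, cover $V$ by balls with centers $v_b\in V$ and radii $\rho_b\ge s$, such that $\sum_b\rho_b\le4\operatorname{len}_s(V)$. Such a cover is obtained by recentering and doubling a nearly optimal one. Let $W_j$ be the union of the slabs
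$$S(v_b,\hat a,\,27r_j+7B\rho_b).$$
Here $\hat a$ ranges over the finite values among $U_M(v_b)$ and $U_M(v_b)\pm U_D(v_b)$, as computed below in the previous stage.

**Probes.** A probe of depth $\ell$ draws an arm $I$ uniformly at random. At levels $j=0,\dots,\ell$, it computes the average $X_j$ of $t_j$ fresh pulls of $I$. It is abandoned as soon as $j<\ell$ and $X_j\notin W_j$. Let $E_\ell(u,a)$ be the event that the probe reaches level $\ell$ and
$$|\langle u,X_j\rangle-a|\le r_j\ \text{ for all }j<\ell,\qquad \langle u,X_\ell\rangle<a-r_\ell .$$

**Intervals.** For each $\ell\le h$, run $N_\ell$ independent probes of depth $\ell$, and let $\hat p_\ell(u,a)$ be the frequency of $E_\ell(u,a)$. Define
$$\underline F(u,a)=\sum_{\ell=0}^h\Big(\sqrt{\hat p_\ell(u,a)}-\beta_\ell\Big)_+^2-(h+1)\eta,\qquad \underline F(u,\pm\infty)=0,$$
$$U_M(u)=\inf\{a:\underline F(u,a)>1/2\},\qquad L_M(u)=-U_M(-u).$$
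With $\Sigma(t)=\underline F(u,L_M(u)+t)+\underline F(-u,L_M(-u)+t)$ and $\sup\emptyset=0$, define
$$U_D(u)=\inf\{t\ge0:\Sigma(t)>3/2\},\qquad L_D(u)=\sup\{t\ge0:\Sigma(-t)>1/2\}.$$
Abandoning a probe can only lower $\underline F$. A poor choice of zones therefore widens the intervals but does not invalidate them.

### 3.2 Algorithms

**Algorithm 1 (`ROAIProbe`).** Initially every arm is undecided and has $V_i=\mathbb S$. For $h=0,1,\dots$:

1. Let $V$ be the union of the $V_i$ over undecided arms. Construct the CIs of Section 3.1.
2. For each undecided arm, let $\hat y_i$ be the average of $\lceil8(ks)^{-2}\log(5^dn/\delta_h)\rceil$ fresh pulls. Set
$$L_{g_i}(u)=\frac{L_M(u)-\langle u,\hat y_i\rangle}k+L_D(u)-s,\qquad U_{g_i}(u)=\frac{U_M(u)-\langle u,\hat y_i\rangle}k+U_D(u)+s .$$
3. If $U_{g_i}(u)<-s$ for some $u\in V_i$, declare $i$ an outlier with *witness* $u$. Otherwise delete from $V_i$ all $u$ with $L_{g_i}(u)\ge0$, and declare $i$ normal if $V_i$ becomes empty.
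4. Stop when all arms are decided.

To ensure termination on irregular instances, every second pull goes to a *backup routine* that samples the arms in turn. After $t$ rounds, it computes the values $\hat\gamma_i$ from its empirical means. It returns $\{i:\hat\gamma_i<0\}$ once all $|\hat\gamma_i|>4b_t$, where $b_t^2=8\log(4\cdot5^dnt^2/\delta)/t$. The first routine to stop gives the answer.

If $B$ is unknown, run a copy for every integer $B$, with error probability $\delta/(2B^2)$ and a $1/(2B^2)$ share of the pulls. This changes the bounds below only by factors polynomial in $B$.

## 4 Analysis

### 4.1 Correctness and Sample Complexity

**Lemma 1.** On every instance, there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, in all stages, all CIs for $M(u)$, $D(u)$ and $g_i(u)$ are valid.

**Theorem 1 (Correctness).** `ROAIProbe` is $\delta$-PAC.

**Theorem 2 (Sample Complexity).** On every $B$-regular instance, with probability at least $1-\delta$, `ROAIProbe` stops within
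$$\tilde O\big(n+(d+\log(1/\delta))(H+\Gamma)\big)$$
pulls.

The term $H$ pays for locating individual arms, and $\Gamma$ pays for the threshold. To interpret $\Gamma$, note that an error of size $s$ in $D(u)$ can hide in a slab of width about $s$. A sample of $\tilde O(d/s)$ arms meets all such slabs. Only a fraction of about $\operatorname{len}_s(\mathcal C_s)$ of them lie in the relevant zones, and each of these costs $s^{-2}$ pulls.

### 4.2 Comparison to Previous Work

For $d=1$ the sphere has two points, so $\Gamma\le1+2\Delta^{-2}$. On a regular scalar instance whose hardest arm is near the upper threshold, the bound of Zhu et al. (2020) is at least of order $(n/(B\Delta))\log(1/\delta)$, because it charges for every arm near the median. Subsampling removes this term.

For general $d$ we have $\Gamma\le1+\Delta^{-3}$. Where the boundary is curved, one borderline arm produces a cap of critical directions of radius about $\sqrt\Delta$, which gives the exponent $5/2$. We next show that these larger exponents are necessary.

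## 5 Lower Bound

Our bounds apply to any budget that suffices with constant probability. By Markov's inequality they also bound the expected number of pulls.

**Theorem 3.** Suppose a $\delta$-PAC algorithm stops within $T$ pulls with probability at least $1/2$ on a $B$-regular instance. Then
$$T=\tilde\Omega\big(n+(H+\Gamma^+)\log(1/\delta)\big).$$

This holds even for an algorithm designed for the given instance. In fixed dimension, `ROAIProbe` is therefore instance-optimal at every confidence level, up to the hidden factors, whenever $\Gamma=\tilde O(H+\Gamma^+)$.

Theorem 3 does not capture the factor $d$. The next result does. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $q=\Phi^{-1}(3/4)$.

**Theorem 4.** There is a universal constant $C_0$ with the following property. Let $d\ge2$ and $\epsilon\le1/C_0$, and let $Z\subset\mathbb S$ satisfy $1\le|Z|\le\epsilon^{-1/2}$. Suppose that
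$$n\ge C_0\epsilon^{-2}(|Z|+d\log n),\qquad k\ge C_0\sqrt{d+\log n}.$$
Plant one arm at $k(q-\epsilon)e$ for each $e\in Z$, and draw the other means independently from $\mathcal N(0,I_d)$. Put
$$T^\star=n+\frac n{k^2}\log\frac1\delta+\Big(d+\log\frac1\delta\Big)\frac{\operatorname{len}_{\sqrt\epsilon}(Z)}{\epsilon^3}.$$

1. `ROAIProbe`, with a suitable $B=O(\sqrt{\log(1/\epsilon)})$, stops within $\tilde O(T^\star)$ pulls with probability at least $1-\delta-2/n$.
2. Every $\delta$-PAC algorithm that stops within $T$ pulls with probability at least $2/3$ has $T=\tilde\Omega(T^\star)$.

Probabilities include the draw of the means, and the hidden factors are polynomial in $\log n$.

The condition on $k$ ensures that the Gaussian arms are normal. For one planted arm, the last term of $T^\star$ is $\Lambda\epsilon^{-5/2}$. For equally spaced directions on a great circle, it is of order $\Lambda|Z|\epsilon^{-5/2}$, which reaches $\Lambda\epsilon^{-3}$. In both examples this term dominates, up to logarithms, when $n$ is near its smallest permitted value.

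## 6 Verification to Reduce Sample Complexity

The quantities $\Gamma$ and $\Gamma^+$ differ because $\Gamma$ includes the search for witnesses. As in Karnin (2016), the search need not be done at high confidence.

First run the stages of Algorithm 1 with error probability $0.1$. Then run them afresh with error probability $\delta$. In the second run, each arm previously declared an outlier keeps the fixed set $V_i=\{\text{its witness}\}$ and cannot be declared normal. The backup routine runs throughout with parameter $\delta$.

**Corollary 1.** This algorithm is $\delta$-PAC. On every $B$-regular instance, with probability at least $0.8$, it stops within
$$\tilde O\big(n+d(k^2H+\Gamma)+(k^2H+\Gamma^+)\log(1/\delta)\big)$$
pulls.

For fixed $k$, the optimal coefficient of $\log(1/\delta)$ is thus $\tilde\Theta(H+\Gamma^+)$ on every regular instance.

## 7 Conclusion

With vector rewards, learning a robust threshold can cost polynomially more than comparing the arms with it. The cost is measured by the length of the set of critical directions.

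Three questions remain. Our efficiency bounds assume regularity, although correctness does not. At moderate confidence, the bounds differ when the search for witnesses dominates. Finally, we count pulls only: the algorithm works with sets of directions, and we do not claim that it is computationally efficient in high dimension.

## References

- Baharav, Lai (2022). Adaptive data depth via multi-armed bandits. arXiv:2211.03985.
- Balcan, Broder, Zhang (2007). Margin based active learning. *COLT*.
- Ban, He (2020). Generic outlier detection in multi-armed bandit. *KDD*.
- Boucheron, Bousquet, Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*
- Broadie, Du, Moallemi (2011). Efficient risk estimation via nested sequential simulation. *Management Science*.
- Bruna, Regev, Song, Tang (2021). Continuous LWE. *STOC*.
- Córdoba (1977). The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*
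- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Diakonikolas, Kane, Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Donoho (1982). Breakdown properties of multivariate location estimators. Qualifying paper, Harvard.
- Even, Goldreich, Luby, Nisan, Veličković (1992). Approximations of general independent distributions. *STOC*.
- Giles, Haji-Ali (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.*
- Howroyd (1995). On dimension and on the existence of sets of finite positive Hausdorff measure. *Proc. London Math. Soc.*
- Karnin (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- Katz-Samuels, Scott (2018). Feasible arm identification. *ICML*.
- Kaufmann, Cappé, Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
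- Stahel (1981). *Robuste Schätzungen*. PhD thesis, ETH Zürich.
- Wang, Baharav, Han, Jiao, Tse (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*.
- Zhang, Zhuang, Zhang, Zhou (2020). Adaptive double-exploration tradeoff for outlier detection. *AAAI*.
- Zhu, Katariya, Nowak (2020). Robust outlier arm identification. *ICML*.
- Zhuang, Wang, Wang (2017). Identifying outlier arms in multi-armed bandit. *NeurIPS*.

## Appendix A. Correctness Analysis: Proofs of Lemma 1 and Theorem 1

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. Consider $N$ independent identically distributed observations and a class of events with growth function $\Pi$. With probability at least $1-\alpha$, every event in the class has frequency $\hat p$ and probability $p$ satisfying
$$|\sqrt{\hat p}-\sqrt p|\le2\sqrt{\log(8\Pi(2N)/\alpha)/N}.\tag{1}$$
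A $1/2$-net of $\mathbb S$ also shows that an average of $t$ noise vectors has norm above $x$ with probability at most $5^de^{-tx^2/8}$.

**Proof of Lemma 1.** Condition on the earlier stages, and let $p_\ell(u,a)$ be the probability of $E_\ell(u,a)$. Let $\mathcal E$ be the event that, in every executed stage:

- (i) $|\sqrt{\hat p_\ell}-\sqrt{p_\ell}|\le\beta_\ell$ for all $\ell,u,a$;
- (ii) $\|\hat y_i-y_i\|\le ks$ for all undecided $i$;
- (iii) for all $j\le\ell$, the number of depth-$\ell$ probes reaching level $j$ is at most twice its conditional mean plus $\log(1/\delta_h)$.

On $2N$ fixed probe records, the events $E_\ell(u,a)$ are determined by the signs of at most $4N(h+1)$ affine functions of $(u,a)$. Hence $\Pi(2N)\le(9N(h+1))^{d+1}$, and by (1), part (i) fails with probability at most $\delta_h$ for each $\ell$. Part (ii) fails with probability at most $\delta_h$. By Chernoff's bound, so does (iii) for each $(j,\ell)$. The total is at most $\sum_h3(h+1)^2\delta_h\le\delta/2$.

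Consider one probe of depth $h$, and generate all of $X_0,\dots,X_h$ even if it is abandoned. On this space the events $E_\ell(u,a)$ are disjoint and have probabilities $p_\ell(u,a)$. Call level $j$ *$u$-accurate* if $|\langle u,X_j-y_I\rangle|\le r_j$. This fails with probability at most $\eta$.

If $E_\ell(u,a)$ holds and level $\ell$ is $u$-accurate, then $\langle u,y_I\rangle<a$. Write $z=\langle u,y\rangle$ for $y\sim P$. It follows that $\sum_\ell p_\ell(u,a)\le P(z<a)+(h+1)\eta$, so on $\mathcal E$,
$$\underline F(u,a)\le P(z<a)\quad\text{for all }u,a.$$
This gives $L_M\le M\le U_M$. For $t\ge0$, it then gives
$$\Sigma(t)\le1+P(|z-M|<t),\qquad \Sigma(-t)\le P(|z-M|>t).$$
Hence $L_D\le D\le U_D$. Together with (ii), these bounds validate the CIs for $g_i$. ∎

**Proof of Theorem 1.** On $\mathcal E$, every declaration in step 3 is correct.

Moving every mean by at most $b$ changes $M(u)$ by at most $b$, $D(u)$ by at most $2b$, and $\gamma_i$ by at most $4b$. With probability at least $1-\delta/2$, all empirical means of the backup routine are within $b_t$ of the truth for all $t$. Its answer is then correct. If $\Delta>0$, it stops almost surely by the law of large numbers. ∎

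## Appendix B. Sample Complexity Analysis: Proof of Theorem 2

### B.1 Supporting Lemmas

**Lemma 2.** Assume (R2) at scale $r$, and let $z_i=\langle u,y_i\rangle$. Suppose $|z_i'-z_i|\le x$ for all but at most $\nu=\lceil nr/B\rceil$ indices. Then the median of $z'$ is within $x+r$ of $M(u)$, and its MAD is within $2x+2r$ of $D(u)$.

*Proof.* By (R2) for $\pm u$, each of the conditions
$$z_i<M+r,\qquad z_i>M-r,\qquad |z_i-M|<D+r$$
holds for at least $m+\nu$ indices. If $r\le D$, so does $|z_i-M|>D-r$. Each condition, relaxed by $x$, therefore holds for at least $m$ of the $z_i'$. This bounds the new median. Recentering at it costs a further $x+r$, which bounds the MAD. If $r>D$, the lower bound on the MAD is trivial. ∎

**Lemma 3.** On a $B$-regular instance and on $\mathcal E$, the following hold in each executed stage with $s\ge r_*$. For $u\in V$, the values $L_M(u),U_M(u)$ are within $3s$ of $M(u)$, and $L_D(u),U_D(u)$ are within $6s$ of $D(u)$. The probes use $\tilde O(\Lambda s^{-3}\operatorname{len}_s(V))$ pulls.

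*Proof.* By translation equivariance, take $y_\circ=0$. We use induction on $h$. For $h\ge1$, the estimated anchors $\hat a$ are within $18s$ of the true ones, because the active sets are nested. Fix $u\in V$, an anchor $a$ of $u$, and $a'\in[a+3s,a+6s]$.

*Relevant probes are rarely abandoned.* For $h=0$, none is abandoned. Otherwise, let $u$ lie in the covering ball with center $v$ and radius $\rho$. Call arm $i$ *typical* if $|\langle u-v,y_i\rangle|\le B\rho$. By (R3), all but a fraction $s/(8B)$ of the arms are typical. By Lemma 2, corresponding anchors of $u$ and $v$ differ by at most $3B\rho+3s\le6B\rho$.

Suppose $I$ is typical and all levels are $u$-accurate and $v$-accurate. If $|\langle u,X_j\rangle-a'|\le r_j$, then
$$|\langle v,X_j\rangle-\hat a|\le3r_j+6s+B\rho+6B\rho+18s\le27r_j+7B\rho,$$
so $X_j\in W_j$.

If also $\langle u,y_I\rangle<a'-2s$, then $\langle u,X_j\rangle$ never exceeds $a'+r_j$, and it is below $a'-r_h$ at level $h$. Thus some $E_\ell(u,a')$ occurs. For every $h\ge0$ we obtain
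$$\sum_\ell p_\ell(u,a')\ge P(z<a+s)-2(h+1)\eta-\frac s{8B}.$$

*Accuracy.* For $\ell\ge1$, level $\ell-1$ and (R1) give $p_\ell\le4Br_\ell+\eta\le5Br_\ell$. This bound is trivial for $\ell=0$. By (i),
$$(\sqrt{\hat p_\ell}-\beta_\ell)_+^2\ge p_\ell-4\beta_\ell\sqrt{p_\ell}\ge p_\ell-\frac{s}{4B(h+1)}.$$
Summing over $\ell$ and applying (R2),
$$\underline F(u,a')\ge P(z<a+s)-s/B\ge P(z\le a).\tag{2}$$
The same argument applies to $-u$.

Taking $a=M$ in (2) gives $U_M\le M+3s$, and symmetrically $L_M\ge M-3s$. Consequently, (2) applies to both terms of $\Sigma(\pm D+6s)$, and
$$\Sigma(D+6s)\ge1+P(|z-M|\le D)>3/2,\qquad \Sigma(-D+6s)\ge P(|z-M|\ge D)>1/2.$$
Hence $U_D\le D+6s$ and $L_D\ge D-6s$.

*Cost.* By (R1), and since $r_j,\rho_b\ge s$,
$$\mathbb P(X_j\in W_j)\le3\sum_b\big(B(28r_j+7B\rho_b)+\eta\big)\le CB^2\,\frac{r_j}s\operatorname{len}_s(V).$$
So a probe reaches level $j$ with probability $\tilde O(r_j\operatorname{len}_s(V)/s)$. This also holds for $j=0$, because $\operatorname{len}_s(V)\ge s$.

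We have $N_\ell=\tilde O(\Lambda r_\ell/s^2)$ and $t_j=\tilde O(r_j^{-2})$. By (iii), level $j$ of the depth-$\ell$ probes costs
$$\tilde O\Big(\Lambda\,\frac{r_\ell}{r_j}\,\frac{\operatorname{len}_s(V)}{s^3}+\frac{\log(1/\delta_h)}{s^2}\Big)$$
pulls. Summing over $j\le\ell\le h$ finishes the proof. ∎

### B.2 Sample Complexity Analysis

Work on $\mathcal E$. While $s\ge r_*$, Lemma 3 puts both ends of the CI for $g_i(u)$ within $11s$ of the truth for $u\in V_i$.

Consider an arm that is undecided at the start of a stage with $s<1$. The previous stage ensures $\emptyset\ne V_i\subseteq\{g_i\le22s\}$. If $\gamma_i<0$, a minimizer of $g_i$ is never deleted. Since the arm was not declared an outlier, $\gamma_i\ge-24s$. Thus
$$|\gamma_i|\le24s,\qquad V\subseteq\mathcal C_{24s}.\tag{3}$$
By induction, every executed stage has $s\ge\Delta/24\ge r_*$.

By (3), step 2 costs $\tilde O(n+\Lambda H)$ pulls in total. If $s\le1/24$, then $\operatorname{len}_s(V)\le\operatorname{len}_{24s}(\mathcal C_{24s})\le(24s)^3\Gamma$. Otherwise $\operatorname{len}_s(V)\le1$. By Lemma 3, the probes in each of the $O(\log(2/\Delta))$ stages cost $\tilde O(\Lambda\Gamma)$ pulls. The backup routine doubles the total. ∎

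## Appendix C. Lower Bound: Proof of Theorem 3

**Lemma 4.** For every nonempty $V\subseteq\mathbb S$ and $0<r\le1$, there is a finitely supported probability measure $\pi$ on $V$ such that, for all $u\in\mathbb S$,
$$\int\frac{d\pi(v)}{r+\operatorname{ang}(u,v)}\le\frac{C\log^2(2/r)}{\operatorname{len}_r(V)}.$$

*Proof.* Replace $V$ by a finite $r$-net of itself. This decreases its length by at most a factor of two. Consider the $J=1+\lceil\log_2(2/r)\rceil$ radii $r,2r,4r,\dots$. Maximize the mass of a measure $\mu$ on $V$ subject to $\mu(Q)\le\operatorname{radius}(Q)$ for all balls $Q$ with these radii. This is a finite linear program. Let its value be $m^*$.

By duality, there are weights $w_Q\ge0$ with $\sum_Qw_Q\operatorname{radius}(Q)=m^*$ and $\sum_{Q\ni v}w_Q\ge1$ for each $v\in V$. Assign each $v$ to a radius from which it receives weight at least $1/J$.

Among the points assigned to $\rho$, take a maximal subset with pairwise distances above $2\rho$. No ball of radius $\rho$ contains two of them, so there are at most $J\sum_{\operatorname{radius}(Q)=\rho}w_Q$ of them. Balls of radius $2\rho$ around them cover all points assigned to $\rho$. Hence $\operatorname{len}_r(V)\le2Jm^*$.

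Put $\pi=\mu/m^*$. Summing over dyadic annuli around $u$ and $-u$ bounds the integral by $4J/m^*$. ∎

**Proof of Theorem 3.** Truncate the algorithm at $T$ pulls, and let $T_i$ be the expected number of pulls of arm $i$. The event of stopping by then with the answer for $y$ has probability at least $0.4$ under $y$. It has probability at most $\delta$ under any $y'$ with a different answer.

By the change of measure lemma (Kaufmann et al., 2016, Lemma 1), the binary relative entropy of these two probabilities is at most $\sum_iT_i\|y_i-y_i'\|^2/2$. Therefore
$$\sum_iT_i\|y_i-y_i'\|^2\ge0.2\log(1/\delta).\tag{4}$$
We also note that (R3) gives $D(u)\le2B$, and (R1) gives $nBr_*\ge1$, so $n\ge600$.

*Individual arms.* By Lemma 2, moving one arm changes $\theta(u)/k$ by at most $3r_*$.

A normal arm has $\gamma_i\le2B$, since $g_i(u)+g_i(-u)=2D(u)$. Moving it by $2k\gamma_i\le4Bk\Delta_i$ along a minimizer of $g_i$ makes it an outlier.

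For an outlier with $|\gamma_i|\le1$, choose $j$ with $\gamma_j\ge1/B$. The directions $\pm(y_i-y_j)$ show that $\|y_i-y_j\|\le k(4B+1)$. Move $y_i$ a fraction $\min\{1,2B\Delta_i\}$ of the way to $y_j$, a distance of at most $10B^2k\Delta_i$. Against the old thresholds, its function $g_i$ is now at least $\min\{\Delta_i,1/B\}>3r_*$. So it becomes normal.

In both cases, (4) gives $T_i\ge cB^{-4}(k\Delta_i)^{-2}\log(1/\delta)$. The remaining outliers contribute at most $n/k^2$ to $H$. By (R4), this is at most $B$ times the contribution of the normal arms. Hence $T=\tilde\Omega(H\log(1/\delta))$.

Runs that never pull arm $i$ have the same probabilities under the original and modified instances. Thus $T_i\ge0.4-\delta$ for each normal arm, and $T\ge0.3n/B$.

*Coarse scales.* Fix a normal arm $i$ and a direction $u$. By (R3), we can move $m$ other arms by at most $2B$ each, to a common projection different from $\langle u,y_i\rangle$. Then $D(u)=0$ and $i$ is an outlier. By (4), $T\ge cB^{-2}\log(1/\delta)$. This accounts for the constant term of $\Gamma^+$ and for all $s>1/(6B^2)$.

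*Fine scales.* Let $s\le1/(6B^2)$ with $\mathcal C_s^+\ne\emptyset$, so that $s\ge\Delta$. Put $r=6B^2s$, and take $\pi$ from Lemma 4 for $\mathcal C_s^+$ at scale $r$. Define
$$A_u=\{y:0<\langle u,y\rangle-M(u)-D(u)<r\},\qquad \mu(y)=\pi\{v:y\in A_v\}.$$
By (R1) and Lemma 4,
$$\int_{A_u}\mu\,dP=\int P(A_u\cap A_v)\,d\pi(v)\le\frac{CBr^2\log^2(2/r)}{\operatorname{len}_r(\mathcal C_s^+)}.$$
By (R2), $P(A_u)\ge r/B$. Markov's inequality shows that at least half of the arms in $A_u$ are *light*, meaning that
$$\mu(y_j)\le\mu_0:=\frac{2CB^2r\log^2(2/r)}{\operatorname{len}_r(\mathcal C_s^+)}.$$
So $A_u$ contains at least $3Bsn$ light arms.

For $u$ in the support of $\pi$, choose a normal arm $i$ with $g_i(u)\le s$. Move every light arm of $A_u$ other than $i$ along $u$, to the projection $M+D-2s$. At least $2Bsn$ arms move, each by at most $2r$.

Since $P(S(u,M,2s))\le2Bs<1/2$, we have $D>2s$, so the median is unchanged. By (R1), at most $2Bsn$ arms originally had absolute deviation in $(D-2s,D]$. Hence at least $m$ arms now have absolute deviation at most $D-2s$. The MAD falls by at least $2s$, and $i$ becomes an outlier.

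Average (4) for these alternatives over $u\sim\pi$. Each arm is moved with probability at most $\mu_0$, so
$$4r^2\mu_0T\ge0.2\log(1/\delta).$$
Since $\operatorname{len}_r\ge\operatorname{len}_s$, this gives $T=\tilde\Omega(s^{-3}\operatorname{len}_s(\mathcal C_s^+)\log(1/\delta))$. ∎

## Appendix D. Lower Bound: Proof of Theorem 4

Write $\rho=\sqrt\epsilon$, $\kappa=\operatorname{len}_\rho(Z)$ and $L=\log n$. Let $\mathcal N$ denote standard Gaussian measure on $\mathbb R^d$. Its planar marginals give
$$\mathcal N(S(u,a,r)\cap S(v,b,r))\le \frac{Cr^2}{r+\operatorname{ang}(u,v)}.\tag{5}$$

### D.1 Regularity and Complexity of the Instance

Apply (1) to the sets $Q=\{y:\langle u,y\rangle\in I,\ \langle v,y\rangle\in I'\}$, where $I,I'$ are intervals. Their growth function at $2n$ is at most $(Cn)^{Cd}$. The planted arms change any mass by at most $|Z|/n$. Combining this with Gaussian norm concentration, with probability at least $1-2/n$,
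$$|\sqrt{P(Q)}-\sqrt{\mathcal N(Q)}|\le c_0\epsilon\quad\text{for all }Q,$$
and all unplanted means have norm at most $kq/2$. Here $c_0$ can be made arbitrarily small by increasing $C_0$.

On this event, $|\theta(u)/k-q|\le\epsilon/2$ for all $u$. Unplanted arms have $\gamma_i\ge1/4$, and the arm planted in direction $e$ satisfies
$$\big|g_e(u)-\epsilon-\tfrac12(q-\epsilon)\|u-e\|^2\big|\le\epsilon/2.\tag{6}$$
In particular $\Delta\asymp\epsilon$. We also have
$$\tfrac12\mathcal N(Q)-c_0^2\epsilon^2\le P(Q)\le2\mathcal N(Q)+2c_0^2\epsilon^2 .$$
Together with (5), these bounds verify (R1)–(R4) with $B=\lceil C\sqrt{\log(1/\epsilon)}\rceil$. Moreover, $n/k^2\le H\le16n/k^2+4\epsilon^{-5/2}$.

For $\epsilon/2\le s<1/4$, (6) places $\mathcal C_s$ within distance $2\sqrt s$ of $Z$. Enlarging a cover of $Z$ gives $\operatorname{len}_s(\mathcal C_s)\le(1+2\sqrt{s/\epsilon})\kappa$. For smaller $s$ the set is empty. Hence $\Gamma\le C\kappa\epsilon^{-3}$.

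Conversely, $\mathcal C_{2\epsilon}^+$ contains the spherical cap of radius $\rho$ around each $e\in Z$. Take any cover of these caps, and double the balls of radius at least $\rho$. The doubled balls cover every $e$ whose cap met one of the original large balls. Among the other points of $Z$, choose a maximal subset with pairwise distances above $4\rho$.

Each chosen cap is connected and has diameter at least $\rho$, because $d\ge2$. It therefore uses small balls of total radius at least $\rho/2$. No small ball meets two chosen caps. Adding balls of radius $4\rho$ around the chosen points completes a cover of $Z$, so $\kappa\le8\operatorname{len}_{2\epsilon}(\mathcal C^+_{2\epsilon})$.

Thus $\Gamma\asymp\Gamma^+\asymp\kappa\epsilon^{-3}$. Since $\kappa\ge\rho$ and $d\le k^2$, Theorem 2 proves part 1. For part 2, some realization in the above event has stopping probability at least $1/2$. Theorem 3 then supplies every term of $T^\star$ except $d\kappa\epsilon^{-3}$.

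### D.2 The Dimension Factor

Fix a large constant $A$, and then a constant $C_1$ that is large in terms of $A$. We may assume $d\ge C_1L$ and $\rho\le1/(C_1L^2)$. Otherwise, the bounds already proved imply the claim up to powers of $L$. Set
$$\omega=\sqrt{8L},\quad\sigma=A\omega^2\epsilon,\quad w=\frac\sigma\omega,\quad\lambda=\frac\rho{\sqrt L},\quad p=\frac{2w}\lambda,\quad \mu_0=\frac{A\rho L^2}\kappa .$$
Our assumptions give
$$2\omega\sigma\le\lambda\le\rho,\qquad4\epsilon+w\le\rho/2,\qquad p\le1/2,\qquad p\sigma\le\epsilon .$$

**Step 1: choosing a neglected direction.** Take $\pi$ from Lemma 4 for $Z$ at scale $\rho$, and let $\mu_j(y)=\pi\{e:y\in S(e,q,j\rho)\}$ for $j=2,3,4$. By (5), Lemma 4 and Markov's inequality, every $e\in Z$ satisfies
$$\mathcal N\big(S(e,q,4\rho)\cap\{\mu_4>\mu_0\}\big)\le C\rho/A.\tag{7}$$

Truncate the algorithm at $T$ pulls. Call an arm *opened* if it is pulled more than $t_\circ=\lfloor\sigma^{-2}\rfloor$ times. At most $T\sigma^2$ arms are opened. Let $O_e$ count the opened unplanted arms with $y_i\in S(e,q,2\rho)$ and $\mu_2(y_i)\le\mu_0$. Then $\int O_e\,d\pi(e)\le\mu_0T\sigma^2$. Fix $e\in Z$ with
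$$\mathbb EO_e\le\mu_0T\sigma^2.\tag{8}$$

**Step 2: the alternative.** Write each unplanted mean as $y_i=x_i+\sigma\zeta_ie$, with independent $x_i\sim\mathcal N(0,I-\sigma^2ee^\top)$ and $\zeta_i\sim\mathcal N(0,1)$. Call $i$ *eligible* if $x_i\in S(e,q,\rho)$ and $\mu_3(x_i)\le\mu_0$.

Except with probability $2n^{-4}$, we have $|\zeta_i|\le\omega$ and hence $\|y_i-x_i\|\le\rho$. In that case $\mu_2(y_i)\le\mu_3(x_i)\le\mu_4(y_i)$. So, with probability at least $1-2n^{-3}$, every opened eligible arm is counted by $O_e$. By (7), we also have
$$\mathbb P\big(x_i\in S(e,q,\rho),\ i\text{ is not eligible}\big)\le C\rho/A.\tag{9}$$

Now give each eligible arm a *mark* $b_i\in\{0,1\}$. Given the $x_i$ and the marks, draw the eligible $\zeta_i$ independently with densities
$$\phi(\zeta)\Big(1-\frac{b_i-p}{1-p}\sin\omega\zeta\Big).$$
Independent Bernoulli$(p)$ marks reproduce the original instance exactly. Call this law $\mathbb P_0$.

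Under the alternative law $\mathbb P_1$, draw an independent centered Gaussian vector $v\in e^\perp$ with covariance $I/(d-1)$. Put $u=e+\rho v$ and $a=q-4\epsilon$. Set $b_i=1$ exactly when $\langle u,x_i\rangle-a$ is within $w$ of $\lambda\mathbb Z$.

**Step 3: under $\mathbb P_1$, arm $e$ is an outlier with probability at least $0.98$.** Let $\Psi(z)=-\int_{-\infty}^z\phi(t)\sin(\omega t)\,dt$. The integrand is odd, so $|\Psi(z)|\le e^{-z^2/2}$. Integrating by parts twice gives
$$\Psi(z)=\phi(z)\cos(\omega z)/\omega+O(\omega^{-2}).$$
Hence $\Psi(z)\ge c/\omega$ for $|z|\le1/\omega$.

Given $v$, the unplanted projections $\langle u,y_i\rangle$ are independent with distribution function
$$G(t)=\Phi\Big(\frac t{\|u\|}\Big)+\mathbb E_x\Big[\mathbf 1_{\rm eligible}\,\frac{b-p}{1-p}\,\Psi\Big(\frac{t-\langle u,x\rangle}\sigma\Big)\Big].\tag{10}$$

We have $\|v\|\le2$ with probability at least $1-1/n$. For such $v$, the set
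$$Q_v=\{x\in S(e,q,\rho):|\langle u,x\rangle-a|\le w\}$$
has probability at least $2c_2w$, for a universal $c_2>0$. Indeed, $|\langle v,x\rangle|\le1/2$ has constant probability. Given $\langle v,x\rangle$ in this range, membership in $Q_v$ asks the independent coordinate $\langle e,x\rangle$ to lie in an interval of length $2w$ inside $[q-\rho,q+\rho]$.

Let $x^\perp$ be the component of $x$ in $e^\perp$. Except with probability $n^{-2}$, its norm is at least $\sqrt{d-1}/2$, and then $\mathbb P_v(x\in Q_v)\le Cw/\rho$. By (9), the ineligible part of $Q_v$ has expected mass at most $Cw/A$. For large $A$, with probability at least $0.99$ over $v$, we thus have both $\|v\|\le2$ and eligible mass at least $c_2w$ in $Q_v$. Fix such a $v$.

At $t=a$, the expectation in (10) has three parts.

- The eligible part of $Q_v$ contributes at least $cw/\omega=cA\epsilon$.
- Other marked points have $|a-\langle u,x\rangle|\ge\lambda-w\ge\omega\sigma$, and contribute at most $n^{-4}$ in absolute value.
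- Unmarked points contribute at most $Cp\sigma\le C\epsilon$ in absolute value, since $\langle u,x\rangle$ has bounded density.

For $t\le q/2$, the expectation in (10) is at most $1/n$ in absolute value. This is because eligible points with $\langle u,x\rangle<3q/4$ have mass at most $e^{-c/\rho^2}$, and the other eligible points have $|\Psi|\le e^{-c/\sigma^2}$.

Since $\|u\|=1+O(\epsilon)$, for large $A$ we obtain
$$G(\epsilon)\ge\tfrac12+0.3\epsilon,\qquad G(-\epsilon)\le\tfrac12-0.3\epsilon,\qquad G(a)-G(-a)\ge\tfrac12+\epsilon .$$
By Hoeffding's inequality, with probability at least $0.99$, the empirical distribution function of all $n$ projections is within $\epsilon/10$ of $G$ at these four points. Their median then has absolute value at most $\epsilon$, and their MAD is at most $a+\epsilon$.

The threshold along $u$ is therefore at most $\epsilon+k(q-3\epsilon)$. The planted arm projects to $k(q-\epsilon)$, which is larger. The rule is homogeneous in $u$, so this arm is an outlier.

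**Step 4: the marks look independent.** For an $N\times R$ standard Gaussian matrix, the least singular value is below $\sqrt N-\sqrt R-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Put $R=\lfloor c_3d/L\rfloor\ge100$, with $c_3$ a small universal constant. By a union bound, with probability at least $1-1/n$, any $R$ of the vectors $x_i^\perp/\sqrt{d-1}$ have Gram matrix at least $I/4$. Fix such $x_i$.

For a set $J$ of at most $R$ eligible arms, the phases $(\langle u,x_i\rangle-a)/\lambda$, $i\in J$, are jointly Gaussian with covariance at least $(L/4)I$. Their joint density modulo one therefore has Fourier coefficient at most $n^{-4\|\nu\|^2}$ in absolute value at each $\nu\in\mathbb Z^J$. As a function of its phase, $b_i-p$ has mean zero and Fourier coefficients bounded by $p$. Integrating the absolutely convergent Fourier series gives
$$\Big|\mathbb E_1\prod_{i\in J}(b_i-p)\Big|\le(3pn^{-4})^{|J|}.\tag{11}$$

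Put $\bar R=R/100$ and $\bar Q=\bar R/p$. Let $J_1,J_0$ be disjoint sets of eligible arms with $|J_1|\le R/2$ and $|J_0|\le\bar Q$. We claim that
$$\mathbb P_1(b=1\text{ on }J_1,\ b=0\text{ on }J_0)\ge0.98\,\varpi,\qquad \varpi:=p^{|J_1|}(1-p)^{|J_0|}.\tag{12}$$

Let $K$ be the largest odd integer not exceeding $R/2$. By Bonferroni's inequality, the indicator of this event is at least
$$f(b)=\prod_{i\in J_1}b_i\sum_{J'\subseteq J_0,\ |J'|\le K}(-1)^{|J'|}\prod_{i\in J'}b_i .$$
This polynomial is multilinear and has degree at most $R$. For $J\subseteq J_0\cup J_1$ with $l=|J\cap J_0|\le K$,
$$\partial_Jf(p\mathbf 1)=(-1)^lp^{|J_1\setminus J|}\,\tau_l,\qquad \tau_l=\sum_{j\le K-l}\binom{|J_0|-l}j(-p)^j .$$
All other derivatives vanish. Since $K+1\ge40\bar R$ and $\bar R\ge1$, Bonferroni's inequality also gives
$$\big|\tau_l-(1-p)^{|J_0|-l}\big|\le\frac{\bar R^{K-l+1}}{(K-l+1)!}\le n^l\Big(\frac{3\bar R}{K+1}\Big)^{K+1}\le0.01\,n^l\exp(-2\bar R).$$

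We have $(1-p)^{|J_0|}\ge\exp(-2\bar R)$. It follows that $f(p\mathbf 1)\ge0.99\varpi$ and $|\partial_Jf(p\mathbf 1)|\le2(n/p)^{|J|}\varpi$. Expanding $f$ around $p\mathbf 1$ and using (11),
$$\mathbb E_1f\ge0.99\varpi-2\varpi\big((1+3n^{-3})^n-1\big)\ge0.98\varpi.$$
This proves (12).

**Step 5: only opened arms reveal their marks.** Under the prior $\phi$, the posterior of $\zeta_i$ given $x_i$ and $t_\circ$ pulls is Gaussian with variance at least $1/2$. The posterior mean of $\sin\omega\zeta_i$ is thus at most $\exp(-\omega^2/4)=n^{-2}$ in absolute value. For either mark, the law of the first $t_\circ$ rewards is therefore within $n^{-2}$ in total variation of their law under $\phi$.

Generate these first rewards from the law under $\phi$. Generate later rewards from their correct conditional law given the mark and the earlier rewards. This changes each of $\mathbb P_0,\mathbb P_1$ by at most $1/n$ in total variation. Given the $x_i$ and auxiliary randomness, the run is now a decision tree that reads a mark only when its arm is opened.

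Suppose $\mu_0T\sigma^2\le\bar Q/50$. Let $\mathcal A$ be the event that the algorithm stops within $T$ pulls, opens at most $\bar Q$ eligible arms, and reports arm $e$ as normal. By Appendix D.1, (8), Step 2 and Markov's inequality,
$$\mathbb P_0(\mathcal A)\ge2/3-\delta-0.02-O(1/n)\ge1/2 .$$

Under $\mathbb P_0$, the first $\lfloor\bar Q\rfloor$ marks read contain at most $\bar R$ ones in expectation. They contain more than $R/2$ ones with probability at most $0.02$. Applying (12) to every other leaf in $\mathcal A$ gives $\mathbb P_1(\mathcal A)\ge0.4$. But Step 3 and the $\delta$-PAC property give $\mathbb P_1(\mathcal A)\le0.12$, a contradiction.

Therefore
$$T>\frac{\bar Q}{50\mu_0\sigma^2}\ge\frac{c\,d\,\kappa}{\epsilon^3\log^6n}.$$
This completes the proof of Theorem 4. ∎

## Appendix E. Verification: Proof of Corollary 1

Lemma 1 applies to the second run whatever the first run returned. An arm is declared normal only after every direction in $\mathbb S$ has been cleared. The proof of Theorem 1 therefore applies.

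With probability at least $0.8$, the event $\mathcal E$ holds in both runs. The first run then costs $\tilde O(n+d(H+\Gamma))$ pulls and finds the correct outliers. By (3) and step 3 of the algorithm, each witness $u_i$ satisfies $g_i(u_i)\le-\Delta_i/24$.

In the second run, the argument for (3) shows that an outlier is undecided at the start of a stage with $s<1$ only if $g_i(u_i)\ge-24s$. This requires $\Delta_i\le576s$. Hence every executed stage has $s\ge\Delta/576\ge r_*$, and Lemma 3 applies.

The active set is contained in $\mathcal C_{24s}^+\cup\{u_i:\Delta_i\le576s\}$, so
$$s^{-3}\operatorname{len}_s(V)\le C\Gamma^++s^{-2}\,|\{i:\Delta_i\le576s\}|\le C(\Gamma^++k^2H).$$
Step 2 again costs $\tilde O(n+\Lambda H)$ pulls. Summing over the stages and the two runs proves the corollary. ∎
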